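\documentclass[leqno,11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\newcommand{\E}{\mathrm{E}}
\newcommand{\A}{\mathbf{A}}\newcommand{\B}{\mathbf{B}}
\newcommand{\bC}{\mathbf{C}}\newcommand{\D}{\mathbf{D}}
\newcommand{\F}{\mathbf{F}}\newcommand{\bG}{\mathbf{G}}
\newcommand{\bH}{\mathbf{H}}\newcommand{\I}{\mathbf{I}}
\newcommand{\K}{\mathbf{K}}\newcommand{\M}{\mathbf{M}}
\newcommand{\N}{\mathbf{N}}\newcommand{\bP}{\mathbf{P}}
\newcommand{\R}{\mathbf{R}}\newcommand{\bS}{\mathbf{S}}
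\newcommand{\bU}{\mathbf{U}}\newcommand{\V}{\mathbf{V}}
\newcommand{\X}{\mathbf{X}}\newcommand{\RR}{\mathbb{R}}
\newcommand{\Rh}{\widehat{\mathbf{R}}_n}
\newcommand{\De}{\boldsymbol{\Delta}}\newcommand{\bXi}{\boldsymbol{\Xi}}
\newcommand{\Si}{\boldsymbol{\Sigma}}\newcommand{\Ga}{\boldsymbol{\Gamma}}
\newcommand{\om}{\boldsymbol{\omega}}\newcommand{\ze}{\boldsymbol{\zeta}}
\newcommand{\x}{\mathbf{x}}\newcommand{\y}{\mathbf{y}}
\newcommand{\bu}{\mathbf{u}}\newcommand{\bv}{\mathbf{v}}
\newcommand{\w}{\mathbf{w}}\newcommand{\us}{\underline{s}}

\title{A short proof of the central limit theorem for high dimensional
rescaled sample correlation matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Many tests on a correlation structure use linear spectral statistics (LSS) of
$\Rh\M$, where $\Rh$ is the sample correlation matrix and $\M$ is a given
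matrix. When the dimension is proportional to the sample size, Chen, Zheng and
Zou obtained central limit theorems (CLT) for these statistics under the
elliptical and the linear independent component structures. We give one short
proof for both structures and for several matrices $\M$ jointly. The
observations are revealed one at a time, and those not yet seen are replaced by
a deterministic matrix. A Taylor expansion of the increment of a
log-determinant then gives the normality, the mean and the covariance together.
The proof uses no earlier CLT for random matrices, removes a logarithmic moment
condition, and corrects several terms in the original formulas.
\end{abstract}

\noindent\textbf{Key words.} sample correlation matrix, linear spectral
statistics, central limit theorem, martingale, method of characteristics.

\section{Introduction}

Let $\y_1,\ldots,\y_n$ be independent copies of a $p$-dimensional vector with
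mean $\boldsymbol\mu$, covariance matrix $\Si$ and correlation matrix
$\R=(r_{ij})$. Write $\overline\y$ for their average and put $m=n-1$. The sample
covariance and correlation matrices are
\[
\bS_n=\frac1m\sum_{j=1}^n(\y_j-\overline\y)(\y_j-\overline\y)^\top,\qquad
\Rh=[\diag\bS_n]^{-1/2}\,\bS_n\,[\diag\bS_n]^{-1/2}.
\]
We study the \emph{linear spectral statistics} (LSS) $\tr g(\Rh\M)$, for a
non-random positive definite matrix $\M$, when $p$ and $n$ grow proportionally.

The \emph{limiting spectral distribution} of $\Rh$ was found by \cite{Jiang} for
$\R=\I$ and by \cite{ElK} for general $\R$. Turning to the \emph{central limit
theorem} (CLT), \cite{Gao} treated independent coordinates, \cite{LPXZ} gave a
necessary and sufficient tail condition in that case, and \cite{MV} treated
correlated Gaussian data. \cite{YLTZ} considered $\M=\R^{-1}$, and \cite{YZZ}
considered $\M=\I$ for both elliptical and independent component populations.
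Chen, Zheng and Zou \cite{CZZ} allowed a general $\M$ and gave the joint limit
for several such matrices. Their Theorems 3.1, 4.1 and 5.1 are the subject of
this paper.

For sample covariance matrices, the basic CLT is due to \cite{BS04}. The effect
of subtracting $\overline\y$ was determined by \cite{Pan} and by the substitution
principle of \cite{ZBY}. \cite{LLY} proved a joint CLT for several dependent
matrices. Recently \cite{YZ} applied the scheme of \cite{BS04} to many
populations at once, through the covariance of quadratic forms. We also use that
covariance to treat the two structures together.

The proof in \cite{CZZ} follows \cite{YZZ}. It removes $\overline\y$ by a
substitution principle, truncates the data, and expands the resolvent of $\Rh\M$
around that of a sample covariance matrix. The resolvent and the diagonal
normalization depend on the same data, so each term needs its own analysis. One
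group of terms needs a CLT and a tightness proof, and three more contribute to
the mean. The details are placed in a supplement.

We avoid this dependence by revealing the observations in order. At time $k$,
each unseen $\y_j\y_j^\top$ is replaced by $b(z)\R$ in the covariance matrix and by
$\R$ in its diagonal normalization. Every resolvent is then independent of the
next observation. For the right scalar $b(z)$, the fluctuation accumulated so far
cancels to first order in the increment of the log-determinant. What remains is
a centered quadratic form, which gives the Gaussian limit, and a second-order
term, which gives the mean. Subtracting $\overline\y$ is one more step of the same
kind. The only random matrix limit theorem we need is the Bai--Yin bound on
extreme eigenvalues.

The ideas behind this construction have a long history. Adding rank-one matrices
successively and following characteristics goes back to Marchenko and Pastur
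\cite{MP}. The fact that a resolvent is nearly a martingale along a
characteristic is used in continuous time to prove local laws; see \cite{vSW},
and \cite{MM} for covariance matrices. Telescoping a log-determinant is Girko's
method \cite{Girko}, and one-step differences of LSS are used for change point
detection in \cite{BCLQ}. Our contribution is the discrete interpolation that
carries the normalization and the sample mean with it, and the resulting proof.

Some formulas printed in \cite{CZZ} are incorrect. We prove the CLTs under the
hypotheses of \cite{CZZ}, with the corrected mean and covariance.
Remark~\ref{rem:corr} lists the changes and gives a counterexample to the printed
version.

Section 2 contains the assumptions. Sections 3 and 4 state the CLT for the two
structures, and Section 5 states the joint CLT. Section 6 gives an application.
All proofs are in Section 7.

\section{Assumptions and limiting spectral distribution of $\Rh\M$}

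In both structures $\y_j=\Ga\x_j+\boldsymbol\mu$, where the $\x_j$ are i.i.d.\ and
$\Ga$ is a non-random $p\times p$ matrix with no zero row. Put
$\bG=(g_{il})=[\diag\Si]^{-1/2}\Ga$, so that $\R=\bG\bG^\top$.

\begin{assumption}[elliptical structure]\label{a1}
$\Ga$ is invertible and $\x_j=\rho_j\om_j$, where $\om_j$ is uniform on the unit
sphere and independent of $\rho_j\ge0$. For some $\tau\ge0$ and $\varepsilon>0$,
\[
\E\rho_j^2=p,\qquad \E\rho_j^4=p^2+\tau p+o(p),\qquad
\sup_p\E\big|(\rho_j^2-p)/\sqrt p\,\big|^{2+\varepsilon}<\infty .
\]
\end{assumption}

\begin{assumption}[linear independent component structure]\label{a2}
The entries $x_{ij}$ of $\x_j$ are i.i.d.\ with $\E x_{ij}=0$, $\E x_{ij}^2=1$ and
$\E x_{ij}^4=3+\beta_x+o(1)$. If their law depends on $n$, the variables
$x_{11}^4$ are uniformly integrable.
\end{assumption}

\begin{assumption}\label{a3}
$\M$ is symmetric positive definite, and $\R$, $\M$, $\M^{-1}$ have bounded
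spectral norms. The empirical spectral distribution $H_n$ of $\R\M$ has a weak
limit $H$.
\end{assumption}

\begin{assumption}\label{a4}
$p/n\to y\in(0,\infty)$.
\end{assumption}

\begin{assumption}\label{a5}
The test functions are analytic in a neighborhood of
\[
\mathcal I=\Big[\liminf_p\lambda_{\min}(\R\M)\,(1-\sqrt y)_+^2,\
\limsup_p\lambda_{\max}(\R\M)\,(1+\sqrt y)^2\Big].
\]
\end{assumption}

The uniform integrability in Assumption~\ref{a2} follows from a bound on
$\E x_{11}^4\big|\log|x_{11}|\big|^{2+2\varepsilon}$, which is the condition in
\cite{CZZ}. By linearity we may take the test functions to be real on
$\mathcal I$.

We recall the standard properties of the Marchenko--Pastur law $F^{y,H}$
\cite{BS10,SC}. Let $s$ be its Stieltjes transform. Then
$\us(z)=-(1-y)/z+ys(z)$ is the Stieltjes transform of a probability measure
$\underline F$ on $[0,\infty)$, and
\begin{equation}\label{mp}
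s(z)=-\frac1z\int\frac{\mathrm dH(t)}{1+t\us(z)},\qquad
z=-\frac1{\us(z)}+y\int\frac{t\,\mathrm dH(t)}{1+t\us(z)} .
\end{equation}
If $H$ is carried by $[t_-,t_+]$, then $F^{y,H}$ is carried by
$[t_-(1-\sqrt y)_+^2,\,t_+(1+\sqrt y)^2]$. It has a density on $(0,\infty)$, has
mass $\max(1-1/y,H\{0\})$ at zero, and is weakly continuous in $(y,H)$.

\emph{From now on $s$, $\us$ and $\underline F$ refer to the parameters
$(p/m,H_n)$.} With $\widehat\lambda_1,\ldots,\widehat\lambda_p$ the eigenvalues of
$\Rh\M$, define
\[
W(g)=\sum_{i=1}^pg(\widehat\lambda_i)-p\int g\,\mathrm dF^{p/m,H_n}.
\]
The statements in \cite{CZZ} omit the zero eigenvalues from the sum and the atom
at zero from the integral. Section~\ref{sec:zero} shows that the two definitions
agree with probability tending to one.

\section{Central limit theorem under elliptical structure}

Define
\begin{gather*}
\RR(z)=(\I+\us(z)\R\M)^{-1},\qquad \K(z)=\M\RR(z),\qquad
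\bP(z)=\us(z)\K(z)+\diag\RR(z),\\
a(z_1,z_2)=\us(z_1)\us(z_2)\,m^{-1}\tr[\K(z_1)\R\K(z_2)\R].
\end{gather*}
The matrices $\K$ and $\bP$ are complex symmetric. Dropping the argument $z$, put,
for a symmetric array $(c_{ij})$,
\[
\Phi[c_{ij}]=\frac1{4m}\sum_{i,j}c_{ij}
\big\{\K_{ij}(\M^{-1}-\RR\M^{-1})_{ij}-\RR_{ij}\RR_{ji}\big\}
-\frac1{4m}\sum_ic_{ii}\RR_{ii}.
\]
The mean and covariance kernels of a Gaussian population will be
\begin{align*}
\mu_n^0(z)&=\tfrac12\log(1-a(z,z))
-\frac{2\us}{m}\sum_i(\K\R)_{ii}(\RR\R)_{ii}+\Phi[2r_{ij}^2],\\
\sigma_n^0(z_1,z_2)&=-2\log(1-a(z_1,z_2))-2a(z_1,z_2)
+\frac2m\tr[\bP(z_1)\R\bP(z_2)\R].
\end{align*}
All logarithms are principal. Let $\mathcal C$ be an anticlockwise rectangle
around $\mathcal I$, symmetric about the real axis and not passing through $0$,
such that the test functions are analytic on and inside it.

As in \cite{CZZ}, the limits written in the theorems are assumed to exist. The
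sequences concerned are bounded, so this is always true along subsequences.

\begin{theorem}\label{t1}
Under Assumptions \ref{a1} and \ref{a3}--\ref{a5}, $(W(g_1),\ldots,W(g_K))$
converges in distribution to a Gaussian vector $(X_{g_1},\ldots,X_{g_K})$ with
\begin{align}
\E X_{g_j}&=-\lim_{n\to\infty}\frac1{2\pi i}\oint_{\mathcal C}
g_j'(z)\mu_n(z)\,\mathrm dz,\label{mean}\\
\Cov(X_{g_j},X_{g_l})&=-\lim_{n\to\infty}\frac1{4\pi^2}
\oint_{\mathcal C}\oint_{\mathcal C}
g_j'(z_1)g_l'(z_2)\sigma_n(z_1,z_2)\,\mathrm dz_1\mathrm dz_2,\label{cov}
\end{align}
where
\[
\mu_n(z)=\mu_n^0(z)-\frac{\tau-2}{2y}\,[1+z\us(z)]^2,\qquad \sigma_n=\sigma_n^0 .
\]
\end{theorem}

\begin{example}\label{ex}
In Theorem~\ref{t1} let $\R\M=\I$, $g_1(x)=x$ and $g_2(x)=x^2$. Put
$b_\R=\lim n^{-1}\sum_{i,j}r_{ij}^3(\R^{-1})_{ij}$ and $c_\R=\lim n^{-1}\tr\R^2$.
Then
\begin{gather*}
\E X_{g_1}=\tfrac12(b_\R-y),\qquad \E X_{g_2}=(\tau-3)y+(2+y)(b_\R-y),\\
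\Var X_{g_1}=2(c_\R-y),\qquad \Cov(X_{g_1},X_{g_2})=4(1+y)(c_\R-y),\\
\Var X_{g_2}=4y^2+8(1+y)^2(c_\R-y).
\end{gather*}
\end{example}

\section{Central limit theorem under linear independent component structure}

\begin{theorem}\label{t2}
Under Assumptions \ref{a2}--\ref{a5}, the conclusion of Theorem~\ref{t1} holds
with
\begin{align*}
\mu_n&=\mu_n^0+\beta_x\bigg\{\Phi\Big[\sum_lg_{il}^2g_{jl}^2\Big]
-\frac{\us^2}{2m}\sum_l(\bG^\top\K\bG)_{ll}^2
-\frac{\us}{m}\sum_{i,l}g_{il}^2(\K\bG)_{il}(\RR\bG)_{il}\bigg\},\\
\sigma_n&=\sigma_n^0+\frac{\beta_x}{m}\sum_l
(\bG^\top\bP(z_1)\bG)_{ll}\,(\bG^\top\bP(z_2)\bG)_{ll}.
\end{align*}
\end{theorem}

\section{Joint limiting distribution for $\Rh\M_1,\ldots,\Rh\M_K$}

\begin{theorem}\label{t3}
Suppose that Assumption \ref{a1} or \ref{a2} holds, and that each pair
$(\M_j,g_j)$, $1\le j\le K$, satisfies Assumptions \ref{a3}--\ref{a5}. The $\M_j$
need not be distinct or commute. Form $W(g_j)$ from $\Rh\M_j$. Then
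$(W(g_1),\ldots,W(g_K))$ converges in distribution to a Gaussian vector with mean
\eqref{mean} and covariance \eqref{cov}, where the kernels are those of
Theorem~\ref{t1} or \ref{t2}, respectively. The contour and the functions
$\us,\RR,\K,\bP$ are formed from $\M_j$ in the variables $z,z_1$, and from $\M_l$
in the variable $z_2$.
\end{theorem}

\begin{remark}\label{rem:corr}
The proof shows that, near the contours, $\RR$ is bounded and $a$ stays away from
$[1,\infty)$. Hence replacing $\us$ by its limit changes the kernels by $o(1)$.
After integration by parts, the functions called $\E M(z)$ and
$\Cov(M(z_1),M(z_2))$ in \cite{CZZ} correspond to $-\mu_n'$ and
$\partial_{z_1}\partial_{z_2}\sigma_n$. These can be expanded by means of
\[
\M\RR\M^{-1}=\RR^\top,\qquad \us\R\K=\I-\RR,\qquad
\RR'=-(\us'/\us)(\RR-\RR^2),
\]
and, for a single $\M$,
$1-a(z_1,z_2)=\us(z_1)\us(z_2)(z_1-z_2)/(\us(z_1)-\us(z_2))$. One obtains the
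formulas of \cite{CZZ} with the following changes.
\begin{enumerate}
\item In the means, $\M\RR(z)\M\mathbf e_k$ becomes $\M\RR(z)\M^{-1}\mathbf e_k$,
and each prefactor $1/z$ becomes $-\us'(z)/\us(z)$.
\item In the terms containing $\beta_x$, the coefficient $\beta_xy$ becomes
$\beta_x$, and $\bG^\top\RR\bG$ becomes $\bG^\top\M\RR\bG$.
\item In the joint covariance, the logarithm has the opposite sign. Also,
Theorem 5.1 of \cite{CZZ} assumes the elliptical structure but displays the
independent component formulas. Theorem~\ref{t3} covers both structures.
\end{enumerate}
To see that a correction is necessary, take Gaussian data with $\R=\I$, $\M=c\I$
and $g(x)=x$. Then $W(g)=0$ identically, while the printed mean equals
$yc(1-c^2)$.
\end{remark}

\section{An application}

The statistic $T_1=\tr(\Rh\R_0^{-1}-\I)^2$ is used in \cite{YLTZ,CZZ} to test
$\R=\R_0$. Under this hypothesis, $T_1-p^2/m=W(x^2)-2W(x)$ with $\M=\R_0^{-1}$. In
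the setting of Example~\ref{ex} it follows that
\[
T_1-\frac{p^2}{n-1}\ \xrightarrow{\ d\ }\
N\big(y(\tau-3+b_\R-y),\ 4y^2+8y^2(c_\R-y)\big).
\]

\section{Proofs of Theorems \ref{t1}, \ref{t2}, \ref{t3} and Example \ref{ex}}

\subsection{Some preparatory work}

Shifting and rescaling the coordinates does not change $\Rh$, so we assume
$\y_j=\bG\x_j$, with entries $y_{ij}$. Put
\[
\N=\M^{-1},\qquad \y_{n+1}=\sqrt n\,\overline\y,\qquad
q_k(\bC)=m^{-1}(\y_k^\top\bC\y_k-\tr\bC\R)\quad(1\le k\le n+1).
\]
The spectral, Frobenius and trace norms are $\|\cdot\|$, $\|\cdot\|_F$ and
$\|\cdot\|_*$. The letter $C$ denotes constants, and $n$ is large. We use three
classical results.

\begin{itemize}
\item[(F1)] If $\x$ has independent standardized entries with eighth moments at
most $\nu$, then $\E|\x^\top\bC\x-\tr\bC|^4\le C_\nu\|\bC\|_F^4$
\cite[Lemma B.26]{BS10}.
\item[(F2)] Under Assumption~\ref{a2}, if $p/k\to c\in(0,\infty)$, the spectrum of
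$k^{-1}\sum_{j\le k}\x_j\x_j^\top$ lies within $o_P(1)$ of
$[(1-\sqrt c)_+^2,(1+\sqrt c)^2]$ \cite{BY}. (If the law depends on $n$, uniform
integrability permits the usual truncation at $o(\sqrt n)$, after which this is
\cite[(1.9a), (1.9b)]{BS04}.)
\item[(F3)] If a real martingale difference array satisfies Lindeberg's condition
and the sum of its conditional variances tends in probability to a constant $v$,
then its sum converges in distribution to $N(0,v)$ \cite[Corollary 3.1]{HH}.
\end{itemize}

\begin{lemma}\label{l1}
The variables $|mq_1(\bC)|^2$, over all $n$ and all non-random $\bC$ with
$\|\bC\|_F\le1$, are uniformly integrable. For complex symmetric $\bC_1,\bC_2$,
\begin{equation}\label{qq}
\begin{split}
m^2\,\E\, q_1(\bC_1)q_1(\bC_2)={}&2(1+\kappa)\tr(\bC_1\R\bC_2\R)
+\kappa\tr(\bC_1\R)\tr(\bC_2\R)\\
&+\beta\sum_l(\bG^\top\bC_1\bG)_{ll}(\bG^\top\bC_2\bG)_{ll}.
\end{split}
\end{equation}
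Here $\beta=0$ and $\kappa=\E\rho_1^4/(p^2+2p)-1=(\tau-2+o(1))/p$ under
Assumption~\ref{a1}, while $\kappa=0$ and $\beta=\E x_{11}^4-3$ under
Assumption~\ref{a2}. Moreover, $\E|q_{n+1}(\bC)|^2\le Cn^{-2}\|\bC\|_F^2$.
\end{lemma}

\begin{proof}
Since $\|\bG\|$ is bounded, we may take $\bG=\I$ and $\bC$ symmetric. Formula
\eqref{qq} follows from the fourth moments of the coordinates of $\x_1$:
\[
\E x_ix_jx_kx_l=(1+\kappa)(\delta_{ij}\delta_{kl}+\delta_{ik}\delta_{jl}
+\delta_{il}\delta_{jk})+\beta\,1_{\{i=j=k=l\}}.
\]

Under Assumption~\ref{a2}, truncate $x_i$ at a fixed level $T$ and standardize it,
obtaining $\check x_i$. The variables $x_ix_j-\check x_i\check x_j$, $i\le j$, are
orthogonal, and their $L^2$ norms tend to zero as $T\to\infty$, uniformly in $n$.
By (F1), $mq_1(\bC)$ is therefore uniformly approximated in $L^2$ by families that
are bounded in $L^4$. This gives uniform integrability.

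Under Assumption~\ref{a1}, let $\bC_0=\bC-p^{-1}(\tr\bC)\I$. Then
\[
mq_1(\bC)=\frac{\rho_1^2}{p}\cdot p\,\om_1^\top\bC_0\om_1
+\frac{\rho_1^2-p}{\sqrt p}\cdot\frac{\tr\bC}{\sqrt p}.
\]
Write $\om_j=\ze_j/\|\ze_j\|$ with $\ze_j$ standard Gaussian. Then
$p\,\om_1^\top\bC_0\om_1=\E(\ze_1^\top\bC_0\ze_1\mid\om_1)$ is bounded in $L^4$ by
(F1). Hence $mq_1(\bC)$ is bounded in $L^{\min(2+\varepsilon,4)}$.

Finally,
$mq_{n+1}(\bC)=n^{-1}\sum_{j\le n}mq_j(\bC)+2n^{-1}\sum_{i<j\le n}\y_i^\top\bC\y_j$,
and each of the two sums has orthogonal terms of $L^2$ norm $O(\|\bC\|_F)$.
\end{proof}

\subsection{The interpolation}

Let $\mathcal D$ be a compact neighborhood of $\mathcal C$ disjoint from
$\mathcal I\cup\{0\}$. For $z\in\mathcal D$ put $b=-z\us(z)$. For $0\le k\le n$
define
\begin{gather*}
\bXi_k=\frac1m\sum_{j\le k}\y_j\y_j^\top,\qquad
\De_k=\diag\bXi_k+\Big(1-\frac km\Big)\I,\qquad
\N_k=\De_k^{1/2}\N\De_k^{1/2},\\
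\B_k=\bXi_k+\Big(1-\frac km\Big)b\R-z\N_k .
\end{gather*}
Since $\bS_n=\bXi_n-m^{-1}\y_{n+1}\y_{n+1}^\top$, we end with a step that removes
$\y_{n+1}$:
\[
\De_{n+1}=\diag\bS_n,\qquad \N_{n+1}=\De_{n+1}^{1/2}\N\De_{n+1}^{1/2},\qquad
\B_{n+1}=\bS_n-z\N_{n+1}.
\]
Up to a factor independent of $z$, $\det\B_{n+1}$ equals $\det(\Rh\M-z\I)$. At the
other end $\B_0^{-1}=-\K/z$ is non-random, and \eqref{mp} reads
\begin{equation}\label{start}
\tr(\B_0^{-1}\N)=ps(z),\qquad
\frac1b-1=\frac1m\tr(\B_0^{-1}\R)=\frac pm\int\frac{t\,\mathrm dH_n(t)}{bt-z}.
\end{equation}

\begin{lemma}\label{l2}
There are a constant $C_0$, a sequence $\eta_n\to0$ and an event $\Omega$ of
probability tending to one on which $\|\De_{n+1}-\I\|\le\eta_n$ and, for all
$0\le k\le n$,
\begin{equation}\label{good}
\|\De_k-\I\|\le\eta_n,\qquad \|\bXi_k\|\le C_0,\qquad
\sup_{z\in\mathcal D}\|\B_k^{-1}\|\le C_0 .
\end{equation}
\end{lemma}

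\begin{proof}
By Lemma~\ref{l1}, for any $\epsilon>0$ each $y_{ij}^2-1$ is the sum of a centered
variable bounded by $C_\epsilon$ and a centered variable of variance at most
$\epsilon$. Doob's inequality in $L^4$ and $L^2$ gives, for each $\eta>0$,
\[
\mathrm P\Big(\max_{k\le n}\|\De_k-\I\|>\eta\Big)
\le Cp\big(C_\epsilon^4\eta^{-4}n^{-2}+\epsilon\eta^{-2}n^{-1}\big).
\]
So this probability tends to zero. Also $\E\|\De_{n+1}-\De_n\|_F^2=O(1/n)$ by
Lemma~\ref{l1}. This proves the claims about $\De_k$.

Put $\alpha=k/n$ and $\X_k=m^{-1}\sum_{j\le k}\x_j\x_j^\top$. The spectrum of $\X_k$
lies within $o_P(1)$ of $[(\sqrt\alpha-\sqrt y)_+^2,(\sqrt\alpha+\sqrt y)^2]$,
uniformly in $k$. Under Assumption~\ref{a2} this follows from (F2) on a finite
grid of values of $\alpha$, because $\X_k$ increases with $k$. The elliptical case
follows from the Gaussian case, because $\x_j=(\rho_j/\|\ze_j\|)\ze_j$ and
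$\max_j|\rho_j/\|\ze_j\|-1|=o_P(1)$ by Markov's inequality. In particular
$\|\bXi_k\|$ is bounded.

Next, $b=\int z(z-\lambda)^{-1}\mathrm d\underline F(\lambda)$. Thus $\Im b$ and
$\Im z$ have opposite signs, and $\Re b\ge0$ when $\Re z\le0$. For non-real $z$,
imaginary parts in \eqref{start} give
$(p/m)\int|bt/(bt-z)|^2\mathrm dH_n\le1$. By the Cauchy--Schwarz inequality,
\[
|1-b|=\frac pm\Big|\int\frac{bt\,\mathrm dH_n(t)}{bt-z}\Big|\le\sqrt{p/m}.
\]
The bound on $|1-b|$ extends to real $z\in\mathcal D$ by continuity. Now use the
identities
\[
(\sqrt\alpha\pm\sqrt y)^2+(1-\alpha)(1\pm\sqrt y)
=(1\pm\sqrt y)^2\mp\sqrt y\,(1-\sqrt\alpha)^2 .
\]
Up to $o_P(1)$, they show that $\X_k+(1-\alpha)(\Re b)\I$ is at most
$(1+\sqrt y)^2\I$. If $y<1$, they show that it is at least $(1-\sqrt y)^2\I$; for
$\alpha<y$, compare with $\alpha=y$. If $y\ge1$ and $\Re z\le0$, it is non-negative.

For a complex unit vector $\bu$, consider
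\[
\gamma=\bu^*\M^{1/2}\bG\,[\X_k+(1-\alpha)b\I]\,\bG^\top\M^{1/2}\bu .
\]
The number $\|\bG^\top\M^{1/2}\bu\|^2$ lies between the extreme eigenvalues of
$\R\M$. Hence
\[
|\Re(\gamma-z)|\ge\operatorname{dist}(\Re z,\mathcal I)-o_P(1),\qquad
|\Im(\gamma-z)|\ge|\Im z|.
\]
Finally, $\bu^*\M^{1/2}\B_k\M^{1/2}\bu=\gamma-z+o_P(1)$. All errors are uniform in
$\bu,k,z$, so the least singular value of $\M^{1/2}\B_k\M^{1/2}$ is at least
$\operatorname{dist}(\mathcal D,\mathcal I)-o_P(1)$.
\end{proof}

By \eqref{start} and \eqref{good}, both $b$ and $1/b$ are bounded. With several
matrices $\M_j$, we intersect their events $\Omega$. For $k\le n$ put
\[
\A_k=\B_k^{-1},\qquad \bv_k=m^{-1}\sum_{j\le k}\y_j ,
\]
and note that $\|\bv_k\|^2\le2\|\bXi_k\|$. From the first $k$ at which
\eqref{good} fails, redefine $\A_k,\De_k,\N_k,\bv_k$ to be their values at time
$0$. Nothing changes on $\Omega$, and these quantities are now bounded everywhere
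and depend only on $\y_1,\ldots,\y_k$.

At step $k$, \emph{predictable} means determined by $\y_1,\ldots,\y_{k-1}$, and
$\E_{k-1}$ is the corresponding conditional expectation. The symbol $O(\cdot)$
denotes a bound valid on $\Omega$ with a non-random constant. We write
$X=O_r(c_n)$ or $X=o_r(c_n)$ if the $L^r$ norm of $X1_\Omega$ is $O(c_n)$ or
$o(c_n)$. All bounds are uniform in $k$ and $z$.

Let $h_k=m^{-1}(1+\max_iy_{ik}^2)$. On $\Omega$ we have $\|\y_k\|^2\le C_0m$ and
$h_k\le2\eta_n+2/m$ for every $k\le n+1$. Let $k\le n$, and let $\bC$ and $\bu$ be
predictable with $\|\bC\|$ and $\|\bu\|$ bounded. By Lemma~\ref{l1},
\begin{equation}\label{ui}
n|q_k(\bC)|^2\quad\text{and}\quad|\bu^\top\y_k|^4
\quad\text{are uniformly integrable.}
\end{equation}
Consequently
\begin{equation}\label{small}
q_k(\bC)=O_2(n^{-1/2}),\qquad q_k(\bC)^2=o_2(n^{-1/2}),\qquad h_k=o_2(n^{-1/2}).
\end{equation}
For the second bound, $q=q_k(\bC)$ is $O(1)$, so
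$|q|^4\le T^2n^{-2}+C|q|^21_{\{n|q|^2>T\}}$ on $\Omega$ for every $T$. For the
third, use $\max_iy_{ik}^4\le T+\sum_iy_{ik}^41_{\{y_{ik}^4>T\}}$.

\subsection{Analysis of one step}

Fix $k$ and abbreviate $\A=\A_{k-1}$, $\y=\y_k$, $q=q_k$, $h=h_k$. Upper signs
apply when $k\le n$, and lower signs when $k=n+1$. Put
\begin{gather*}
\D=\pm m^{-1}\De_{k-1}^{-1}\diag(\y\y^\top-\I),\qquad
\F=\tfrac12(\D\N_{k-1}+\N_{k-1}\D),\\
\F_2=\tfrac18(\D^2\N_{k-1}-2\D\N_{k-1}\D+\N_{k-1}\D^2),\qquad
\bH=\pm m^{-1}b\R+z\F .
\end{gather*}
The matrices $\D$ and $\bH$ have spectral norm $O(h)$ and trace norm $O(1)$. So a
product containing $j$ of them has spectral norm $O(h^j)$ and trace norm
$O(h^{j-1})$. This controls all Taylor remainders below.

Work on $\Omega$, and let $\B_\circ=\B_k\mp m^{-1}\y\y^\top$. Since
$\N_k=(\I+\D)^{1/2}\N_{k-1}(\I+\D)^{1/2}$, we have
$\B_\circ=\B_{k-1}-\bH+z\F_2$ up to a matrix of trace norm $O(h^2)$. The power
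series of the inverse and of the logarithm give
\begin{gather}
\A_\circ:=\B_\circ^{-1}=\A+\A\bH\A+\bU_0,\qquad
\|\bU_0\|=O(h^2),\quad\|\bU_0\|_*=O(h),\label{inv}\\
\tr\log(\A\B_\circ)=-\tr\A\bH+z\tr\A\F_2-\tfrac12\tr(\A\bH)^2+O(h^2).\label{log}
\end{gather}
The remaining change has rank one. Define $\xi=\xi_k$ by
\begin{equation}\label{det}
1+\xi=b^{\pm1}\big(1\pm m^{-1}\y^\top\A_\circ\y\big)
=b^{\pm1}\det\B_k/\det\B_\circ .
\end{equation}

For the rest of this subsection let $k\le n$, and put
\[
\w=m^{-1/2}\A\y,\qquad t_k=m^{-1}\tr[(\A_k-\A_0)\R],\qquad
\theta=m^{-1}\tr(\A\R)^2 .
\]
Then $\w^\top\R\w=\theta+q(\A\R\A)$. By \eqref{start} and \eqref{inv},
\begin{equation}\label{xi}
\xi=b\,\big[q(\A)+t_{k-1}+\w^\top\bH\w\big]+O(h^2).
\end{equation}
The Sherman--Morrison formula gives
\begin{equation}\label{sm}
\A_k=\A_\circ-\frac{b}{1+\xi}\,\frac{\A_\circ\y\y^\top\A_\circ}{m},\qquad
\A_k\y=\frac{b\,\A_\circ\y}{1+\xi},\qquad
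\frac{\y^\top\A_k\y}{m}=1-\frac b{1+\xi}.
\end{equation}
The last identity shows that $(1+\xi)^{-1}=O(1)$. Since
$m^{-1/2}\A_\circ\y=\w+O(h)$, the first identity and \eqref{inv} yield
\begin{equation}\label{step}
\A_k-\A=\V+\frac{b\xi}{1+\xi}\,\w\w^\top+\bU,\qquad \V=\A\bH\A-b\w\w^\top,
\end{equation}
where $\|\bU\|_*=O(h)$, and $\bu^\top\bU\bu=O(h^2+h|\bu^\top\w|)$ for bounded $\bu$.

The matrices $\F$ and $\V$ are defined off $\Omega$ as well, and they are linear in
$\y\y^\top-\R$. For predictable $\bC$, each of $\tr\bC\F$ and $\tr\bC\V$ has the form
$q(\bC_1)$, with $\bC_1$ predictable and $\|\bC_1\|_F\le C\|\bC\|_F$. Hence
\begin{equation}\label{md}
\tr\bC\F,\ \tr\bC\V\ \text{are martingale differences of variance at most }
Cn^{-2}\E\|\bC\|_F^2 .
\end{equation}

\begin{lemma}\label{l3}
The following hold uniformly in $k\le n$.
\begin{itemize}
\item[(a)] $t_k=o_2(n^{-1/2})$, $\ \xi_k=bq_k(\A_{k-1})+o_2(n^{-1/2})$, and
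$\xi_k^3=o_1(1/n)$.
\item[(b)] $\bu_1^\top(\A_k-\A_0)\bu_2=o_1(1)$, uniformly over bounded non-random
$\bu_1,\bu_2$. Moreover, $\bv_n^\top\A_n\bv_n=1-b+o_1(1)$.
\item[(c)] Let tildes refer to a second pair $(\widetilde\M,\tilde z)$, and put
$a_k=b\tilde b\,m^{-1}\tr(\A_k\R\widetilde\A_k\R)$. Then $a_0=a(z,\tilde z)$ stays
away from $[1,\infty)$, and
\[
m^{-1}\sum_{k=1}^na_{k-1}=-\log(1-a_0)+o_1(1).
\]
\end{itemize}
\end{lemma}

\begin{proof}
(a) By \eqref{xi}, $\xi/(1+\xi)=bq(\A)+O(|t_{k-1}|+h+|q(\A)|^2)$. Multiply
\eqref{step} by $\R$, take traces and use \eqref{small}:
\[
m(t_k-t_{k-1})=\big[\tr\R\V+b^2\theta q(\A)\big]+O(|t_{k-1}|)+o_2(n^{-1/2}).
\]
The bracket is a martingale difference of variance $O(1/n)$. Summing gives
\[
\|t_k1_\Omega\|_{L^2}\le o(n^{-1/2})+\frac Cn\sum_{j<k}\|t_j1_\Omega\|_{L^2},
\]
and Gronwall's inequality proves the first claim. The second follows from
\eqref{xi}. The third follows from \eqref{small} and
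$|\xi|^3=O(|q(\A)|^3+|\xi-bq(\A)|^2)$.

(b) For bounded predictable $\bu$ we have $\bu^\top\w=O_4(n^{-1/2})$. So
\eqref{step} and (a) give $\bu^\top(\A_k-\A)\bu=\bu^\top\V\bu+o_1(1/n)$. By
\eqref{md}, partial sums of such increments are $o_1(1)$. Polarization gives the
first claim. With $\bu=\bv_{k-1}$,
\[
\bv_k^\top\A_k\bv_k-\bu^\top\A\bu
=\bu^\top(\A_k-\A)\bu+\frac2m\bu^\top\A_k\y+\frac1{m^2}\y^\top\A_k\y .
\]
By \eqref{sm} and \eqref{small}, the last two terms add up to
\[
2bm^{-1}\bu^\top\A\y+(1-b)/m+o_1(1/n).
\]
The first term here is a martingale difference of variance $O(n^{-2})$. Summing
over $k$ gives the second claim.

(c) By \eqref{step} and \eqref{md}, $\tr[\bC(\A_k-\A)]=o_1(1)$ for predictable
$\bC$ of bounded norm. Also $\|\A_k-\A\|_*=O(1)$ and
$\|\A_k-\A+b\w\w^\top\|=O(h+|\xi|)$. In $a_k-a_{k-1}$, therefore, only the product
of the two increments contributes:
\[
m(a_k-a_{k-1})=(b\tilde b\,\w^\top\R\widetilde\w)^2+o_1(1)=a_{k-1}^2+o_1(1).
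\]
It follows that $e_k=(1-ka_0/m)a_k-a_0$ satisfies $e_0=0$ and
$m(e_k-e_{k-1})=a_{k-1}e_{k-1}+o_1(1)$. Gronwall's inequality gives $e_k=o_1(1)$.
Now
\[
(1-ka_0/m)(1+ka_k/m)=1+ke_k/m,
\]
and $a_k$ is bounded. Hence the non-random numbers $|1-\alpha a_0|$,
$0\le\alpha\le1$, are bounded away from zero, and
$a_k=a_0/(1-ka_0/m)+o_1(1)$. The sum in (c) is thus, up to $o_1(1)$, a Riemann sum
for $\int_0^1a_0(1-\alpha a_0)^{-1}\mathrm d\alpha=-\log(1-a_0)$.
\end{proof}

\subsection{Proof of Theorems \ref{t1}, \ref{t2} and \ref{t3}}

\emph{Step 1: telescoping.}
We have $m^{-1}\y_{n+1}\y_{n+1}^\top=(m/n)\bv_n\bv_n^\top$. So Lemma~\ref{l3}(b) and
\eqref{inv} show that the bounded variable $\xi_{n+1}$ is $o_1(1)$. Together with
Lemma~\ref{l3}(a), this gives $\sum_{k\le n+1}|\xi_k|^3=o_1(1)$. On $\Omega$ each
$\xi_k$ is analytic in the interior of $\mathcal D$, so
$\sup_{\mathcal C}|\xi_k|^3$ is at most a constant times the area integral of
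$|\xi_k|^3$ over $\mathcal D$. After removing from $\Omega$ an event of vanishing
probability, we may therefore assume that $|\xi_k|\le1/2$ on $\mathcal C$ for all
$k$. Then
\[
\ell_k=\pm(1-b)+\tr\log(\A\B_\circ)+\log(1+\xi_k),\qquad
L(z)=\sum_{k=1}^{n+1}\ell_k
\]
are analytic near $\mathcal C$. By \eqref{det},
$e^L=(be^{1-b})^m\det\B_{n+1}/\det\B_0$. In the logarithmic derivative, the terms
containing $b'$ cancel by \eqref{start}. This leaves
\[
L'(z)=\sum_{i=1}^p\frac1{z-\widehat\lambda_i}+ps(z).
\]
No $\widehat\lambda_i$ lies on $\mathcal C$, because $e^L\ne0$. All of them lie
inside $\mathcal C$, because $\oint_{\mathcal C}L'=0$. Cauchy's formula and
integration by parts give, on $\Omega$,
\begin{equation}\label{W}
W(g)=-\frac1{2\pi i}\oint_{\mathcal C}g'(z)L(z)\,\mathrm dz .
\end{equation}

\emph{Step 2: expansion of $\ell_k$.}
By \eqref{start},
\begin{equation}\label{AH}
\tr\A\bH=\pm(1-b+bt_{k-1})+z\tr\A\F .
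\end{equation}
For $k=n+1$ this and \eqref{log} give $\ell_{n+1}=-z\tr\A\F+o_1(1)$, where
\[
-\tr\A\F=\frac1m\sum_i(y_{i,n+1}^2-1)\,(\A_n\N_n\De_n^{-1})_{ii}.
\]
In each summand the first factor is $O_2(1)$ by Lemma~\ref{l1}. The second is
bounded, and hence equals $(\A_0\N)_{ii}+o_2(1)$ by Lemma~\ref{l3}(b). So the right
side is $q_{n+1}(\diag(\A_0\N))+o_1(1)$, and $\ell_{n+1}=o_1(1)$.

For $k\le n$, we obtain from \eqref{xi}, \eqref{md} and Lemma~\ref{l3}(a) that
\begin{align*}
\log(1+\xi)&=bq(\A)+bt_{k-1}+b^2\theta/m+bz\,\w^\top\F\w-\tfrac12b^2q(\A)^2
+o_1(1/n),\\
\tr(\A\bH)^2&=b^2\theta/m+z^2\tr(\A\F)^2+o_1(1/n).
\end{align*}
Combine these with \eqref{log} and \eqref{AH}. The terms $bt_{k-1}$ cancel, which
is the purpose of the choice of $b$. We are left with
\begin{equation}\label{main}
\ell_k=q_k(\bP_{k-1})+Y_k+o_1(1/n),
\end{equation}
where
\begin{align*}
\bP_k&=b\A_k-z\diag(\A_k\N_k)\De_k^{-1},\\
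Y_k&=\tfrac12b^2\big[\theta/m-q(\A)^2\big]+bz\,\w^\top\F\w
+z\tr\A\F_2-\tfrac12z^2\tr(\A\F)^2 .
\end{align*}
These two quantities are defined off $\Omega$ as well, and $\bP_0=\bP(z)$.

\emph{Step 3: the mean.}
Everywhere on the probability space,
\[
n|Y_k|\le C\Big(1+n|q(\A)|^2+\frac1n\sum_i
\big\{y_{ik}^4+|(\A\y)_i|^4+|(\N_{k-1}\A\y)_i|^4\big\}\Big).
\]
By \eqref{ui}, the variables $nY_k$ are uniformly integrable. Splitting them at a
level $T$ gives
\[
\E\Big|\sum_{k\le n}(Y_k-\E_{k-1}Y_k)\Big|
\le Tn^{-1/2}+2\max_k\E|nY_k|1_{\{|nY_k|>T\}}.
\]
So we may replace $Y_k$ by $\E_{k-1}Y_k$ in the sum.

Put $c_{ij}=2r_{ij}^2+\beta\sum_lg_{il}^2g_{jl}^2$. Formula \eqref{qq} gives the
following, up to errors $o(1)$:
\begin{align*}
m\E_{k-1}q(\A)^2&=2\theta+\frac\kappa m(\tr\A\R)^2
+\frac\beta m\sum_l(\bG^\top\A\bG)_{ll}^2,\\
m\E_{k-1}\w^\top\F\w&=\frac2m\sum_i(\A\R)_{ii}(\N\A\R)_{ii}
+\frac\beta m\sum_{i,l}g_{il}^2(\A\bG)_{il}(\N\A\bG)_{il},\\
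m\E_{k-1}\tr\A\F_2&=\frac1{4m}\sum_{i,j}(c_{ii}-c_{ij})\A_{ij}\N_{ij},\\
m\E_{k-1}\tr(\A\F)^2&=\frac1{2m}\sum_{i,j}c_{ij}
\big\{(\N\A)_{ij}(\N\A)_{ji}+\A_{ij}(\N\A\N)_{ij}\big\}.
\end{align*}
For the second line, write
$\w^\top\F\w=m^{-1}\sum_i\D_{ii}(\A\y)_i(\N_{k-1}\A\y)_i$. For the last two, use
$\Cov(y_{ik}^2,y_{jk}^2)=c_{ij}+O(1/n)$. The $O(1/n)$ term is negligible because
$\sum_{i,j}|(\bC_1)_{ij}(\bC_2)_{ij}|\le p\|\bC_1\|\|\bC_2\|$.

We have also replaced $\De_{k-1}$ and $\N_{k-1}$ by $\I$ and $\N$. To justify this,
note that
\[
\sum_{i,j}r_{ij}^2,\qquad\sum_{i,l}g_{il}^2,\qquad
\sum_{i,j,l}g_{il}^2g_{jl}^2=\sum_l(\bG^\top\bG)_{ll}^2,\qquad|\kappa|p^2
\]
are all $O(n)$. Thus every term except $\theta$ is a weighted sum of products of at
most two forms $\bu_1^\top\A\bu_2$, with bounded vectors and bounded total absolute
weight. The replacement therefore costs $O(\eta_n)$. After it the vectors are
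non-random, so Lemma~\ref{l3}(b) lets us also replace $\A$ by $\A_0=-\K/z$ in every
term except $\theta$.

Now use $\N\K=\RR$ and $m^{-1}b\tr\A_0\R=1+z\us$. In both structures we obtain
\[
m\E_{k-1}Y_k=-\tfrac12b^2\theta+\mu_n(z)-\tfrac12\log(1-a(z,z))+o_1(1).
\]
Here $b^2\theta$ is the $a_{k-1}$ of Lemma~\ref{l3}(c) for
$(\widetilde\M,\tilde z)=(\M,z)$. Summing \eqref{main} over $k$ therefore gives
\begin{equation}\label{L}
L(z)=\sum_{k=1}^nq_k(\bP_{k-1})+\mu_n(z)+o_1(1),\qquad z\in\mathcal C .
\end{equation}

\emph{Step 4: the covariance and normality.}
Apply \eqref{qq} to $\bP_{k-1}$ and $\widetilde\bP_{k-1}$. The only term that is not
a weighted sum of the kind just described is $2(1+\kappa)a_{k-1}$. Hence
\[
m\E_{k-1}q_k(\bP_{k-1})q_k(\widetilde\bP_{k-1})
=2a_{k-1}-2a_0+m\,\E\,q_1(\bP_0)q_1(\widetilde\bP_0)+o_1(1).
\]
Since $\tr\bP_0\R=\tr(\I-\RR)+\tr\RR=p$, Lemma~\ref{l3}(c) yields
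\begin{equation}\label{bracket}
\sum_{k=1}^n\E_{k-1}q_k(\bP_{k-1})q_k(\widetilde\bP_{k-1})
=\sigma_n(z,\tilde z)+\kappa p^2/m+o_1(1).
\end{equation}
The constant $\kappa p^2/m$ disappears on contour integration.

Take any real linear combination of $W(g_1),\ldots,W(g_K)$. The errors in
\eqref{L} and \eqref{bracket} are uniformly small in $L^1$, so they may be
integrated by Fubini's theorem. By \eqref{W} and \eqref{L}, the combination equals
\[
\sum_{k=1}^nq_k(\mathbf T_{k-1})+c_n+o_P(1).
\]
Here $c_n$ is non-random and tends to the same combination of the means
\eqref{mean}. The matrix $\mathbf T_k$ is the same combination of the integrals
$-(2\pi i)^{-1}\oint g_j'\bP_k\,\mathrm dz$. It is bounded and depends only on
$\y_1,\ldots,\y_k$, and it is real by conjugation symmetry. So the
$q_k(\mathbf T_{k-1})$ are real martingale differences. They satisfy Lindeberg's
condition by \eqref{ui}. By \eqref{bracket}, the sum of their conditional variances
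tends in probability to the value prescribed by \eqref{cov}. Now (F3) and the
Cram\'er--Wold device prove Theorem~\ref{t3}, which contains Theorems \ref{t1} and
\ref{t2}. \qed

\subsection{The zero eigenvalues}\label{sec:zero}

This subsection only reconciles the two definitions of $W(g)$ in Section 2. Let
$d=\min(m,\rank\R)$. The measure $pF^{p/m,H_n}$ has mass $p-d$ at zero. The rank
of $\Rh\M$ is the dimension of the span of the $\y_j-\y_n$, $j\le m$, which is at
most $d$. We must show that it equals $d$ with probability tending to one.

Under Assumption~\ref{a1} this holds almost surely when all $\rho_j>0$, since the
uniform law on a sphere gives no mass to a hyperplane. That event has probability
tending to one.

Under Assumption~\ref{a2} we use the classical argument of Koml\'os \cite{Kom}. We
have $d\to\infty$, because $\rank\R\ge p/\|\R\|$. Express the $\y_j-\y_n$ in a basis
chosen among the columns of $\bG$. Condition on $\x_n$ and on the $x_{ij}$
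belonging to the other columns. A $d\times d$ block of the coordinate matrix then
has independent entries. By the fourth moment bound, their atoms have mass at most
$1-c$ for some $c>0$. A vector of such entries lies in a given subspace of
codimension $j$ with probability at most $(1-c)^j$.

Fix integers $J$ and $T$. The first $d-J$ columns are linearly independent except
with probability at most $c^{-1}(1-c)^J$. Except with probability at most
$Td^T(1-c)^{d-J-T}$, every $T$ rows of these columns are independent too. In that
case every non-zero vector orthogonal to these columns has more than $T$ non-zero
coordinates. By the Kolmogorov--Rogozin inequality \cite{Rog}, a sum of $T$
independent variables with atoms at most $1-c$ has atoms $O(T^{-1/2})$. So each of
the last $J$ columns lies in the span of its predecessors with conditional
probability $O(T^{-1/2})$. Let $n$, $T$ and $J$ tend to infinity in this order.
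\qed

\subsection{Proof of Example \ref{ex}}

Put $\phi=\us/(1+\us)$. Then $\RR=(1-\phi)\I$, $\K=(1-\phi)\R^{-1}$ and
$\bP\R=\R+\phi(\I-\R)$. In the limit, $a=y\phi(z_1)\phi(z_2)$ and $1+z\us=y\phi$.
Omitting terms that integrate to zero, the kernels become
\begin{gather*}
\tfrac12\log(1-y\phi^2)+\tfrac12(b_\R-y)\phi+\tfrac12\{(5-\tau)y-b_\R\}\phi^2,\\
-2\log(1-a)-2a+2(c_\R-y)\phi(z_1)\phi(z_2).
\end{gather*}
Insert $\phi(z)=-z^{-1}-(1+y)z^{-2}+O(z^{-3})$ and take residues at infinity in
\eqref{mean} and \eqref{cov}. \qed

\end{document}
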